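# On the Minimal Memory for the Exact Linearization and Control of Flat Discrete-time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines how many controller states are needed to give a flat output of a nonlinear discrete-time system a linear behaviour, if the feedback may use forward-shifts of the new input. For a system with $n$ states and a flat output with $q$ backward-shifts, the linear behaviour is required from a time step $\tau$ on. Around an equilibrium and for nonzero poles, the least number of controller states is the rank $h_\tau$ of an explicit Jacobian matrix, provided that this rank is locally constant. The proviso always holds for $\tau=0$ and $\tau\ge q$. With $h_\tau$ controller states, $n+h_\tau$ nonzero poles can then be assigned freely, with decoupling if they are real. The case $\tau=0$ recovers the known minimal order. The case $\tau=q$ shows that every system which is flat around an equilibrium can be linearized there, after $q$ steps, without controller states or stored past values. We also compute the least memory for every prescribed linear behaviour with a finite transient, under a constant-rank assumption if zero is a pole. Finally, tracking controllers with linear, in general coupled, error dynamics are constructed along every reference that stays in a compact part of the domain of flatness. Two discretizations of a wheeled mobile robot illustrate the results.

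## 1 Introduction

Flatness goes back to Fliess, Lévine, Martin and Rouchon (1995). The trajectories of a flat system are parameterized by a freely assignable output, which makes it possible to impose linear dynamics on a nonlinear plant. In discrete time, this flat output may involve past as well as future values of the system variables, see Guillot and Millérioux (2020) and Diwold, Kolar and Schöberl (2022). Systems for which past values can be avoided are called forward-flat. The exactly discretized wheeled mobile robot is flat but not forward-flat.

For continuous-time systems with $n$ states, Delaleau and Rudolph (1998) obtain error dynamics of order $n$ by a quasi-static feedback of a generalized state. Gstöttner, Kolar and Schöberl (2024) achieve this with the classical state if the flat output contains no derivatives of the input.

The discrete-time problem was analysed by Kolar, Diwold, Gstöttner and Schöberl (2024). For flat outputs without forward-shifts of the input, their Theorem 4.5 provides a multi-index $\kappa$ of minimal total order $\#\kappa$ such that $y_{[\kappa]}$ can serve as a new input. It also reveals an obstruction without a continuous-time counterpart: $\#\kappa>n$ whenever the flat output depends on backward-shifts. The resulting controllers use $\#\kappa-n$ states or stored past values. For backward-flat systems, Schrotshamer, Kolar and Schöberl (2026a, 2026b) have since obtained error dynamics of order $n$, but their control law in general still stores past values.

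In the present paper we show that this memory is only needed to enforce the linear behaviour during the first few time steps, and we determine how much each of these steps costs. Consider any flat output around an equilibrium, with $q$ backward-shifts. Let $h_\tau$ be the rank of the Jacobian matrix of $y_{[\tau]},\ldots,y_{[q-1]}$ with respect to the past values. Our main result, Theorem 4.5, states that a linear behaviour with nonzero poles from time $\tau$ on requires at least $h_\tau$ controller states. If the rank is locally constant, then $h_\tau$ states suffice, with any $n+h_\tau$ nonzero poles. The rank assumption is automatic at both ends of the scale:

- For $\tau=0$, where zero poles can be assigned too, we obtain a minimal multi-index for arbitrary flat outputs, and $\#\kappa=n+h_0$.
- For $\tau=q$ we have $h_q=0$. The closed loop has dimension $n$ instead of $\#\kappa$, and the controller stores nothing, even if the system is not forward-flat.

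Theorem 4.4 gives the least memory for each individual linear behaviour, under a constant-rank assumption that is automatic for nonzero poles. For $y_{[\kappa]}=v$, this number can be smaller than $\#\kappa-n$ even without a transient. Theorem 4.7 treats decoupled behaviours with nonzero poles and prescribed orders. Theorem 5.1 concerns references in a compact part of the domain of flatness, including references along which every decoupled design of order $n$ is singular.

Several ingredients come from earlier work. Solving the flat parameterization of the state for a generalized state is an idea of Kolar, Rams and Schlacher (2017), see also Gstöttner, Kolar and Schöberl (2019). Decoupling compensators of minimal order, for classical dynamic feedback, were studied by Huijberts, Nijmeijer and van der Wegen (1992) and Kotta (1993). We use the module description of linear systems of Fliess (1990), as well as standard arguments from realization theory. For the distribution of modes among the outputs of a linear system, and the use of Rado's theorem for this purpose, see Garone, Ntogramatzidis and Padula (2016).

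Sections 2 and 3 fix the notation and collect the required facts on flatness. Section 4 contains the results on exact linearization, and Section 5 those on tracking. Examples follow in Section 6, and three auxiliary lemmas are proved in the appendix.

## 2 Notation

We largely adopt the notation of Kolar et al. (2024). Jacobian matrices are written as $\partial_xh$, differentials as $\mathrm dh$, and the shift of $y$ by $\alpha\in\mathbb Z$ steps as $y_{[\alpha]}$. For a multi-index $A=(a^1,\ldots,a^m)$ we set $y_{[A]}=(y^1_{[a^1]},\ldots,y^m_{[a^m]})$ and $\#A=\sum_ja^j$. The tuple $y_{[A,B]}$ collects all $y^j_{[\alpha]}$ with $a^j\le\alpha\le b^j$ and may be empty. An integer in place of a multi-index applies to all components.

A bold letter such as $\mathbf v$ stands for $v_{[0,l]}$ with a sufficiently large finite $l$, and $\mathbf v^+$ for its forward-shift. All functions are smooth. A square matrix is called stable if its eigenvalues lie in the open unit disc.

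## 3 Discrete-time systems and flatness

We study systems
$$x^+=f(x,u),\qquad \dim(x)=n\ge1,\quad\dim(u)=m,\tag{1}$$
with $\operatorname{rank}(\partial_{(x,u)}f)=n$. Choose $m$ functions $\zeta=g(x,u)$ such that $(f,g)$ is a local diffeomorphism. Then $\ldots,\zeta_{[-2]},\zeta_{[-1]},x,u,u_{[1]},\ldots$ are independent coordinates for the trajectories. The forward-shift $\delta$ acts on functions of finitely many of them by substituting $f$ for $x$ and $g$ for $\zeta_{[-1]}$, and by raising all other indices. It is invertible.

**Definition 3.1** (Diwold et al., 2022)**.** The system (1) is flat around an equilibrium if there are $m$ functions
$$y=\varphi(w,x,\mathbf u),\qquad w=\zeta_{[-q,-1]},\tag{2}$$
and a multi-index $R=(r^1,\ldots,r^m)\ge0$ such that, with $y_{[\alpha]}=\varphi_{[\alpha]}=\delta^\alpha(\varphi)$, locally
$$x=F_x(y_{[0,R-1]}),\qquad u=F_u(y_{[0,R]}).\tag{3}$$
The tuple (2) is a flat output.

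We write $F=(F_x,F_u)$ and move the equilibrium values of all variables to the origin. Let $\mathcal M$ be the real vector space spanned by the differentials of the coordinates *at the origin*. Since the origin is an equilibrium, $\delta$ acts linearly on $\mathcal M$ and makes it a module over $\mathbb R[\delta,\delta^{-1}]$. By (3), this module is generated by the $m$ elements $\mathrm dy^j$. It contains the free submodule of rank $m$ generated by $\mathrm du$. Hence the $\mathrm dy^j_{[\alpha]}$, $\alpha\in\mathbb Z$, form a real basis of $\mathcal M$.

In particular, any finitely many shifts of $y$ can be used as part of local coordinates. Thus $F$ maps every sufficiently small sequence to a trajectory of (1) whose flat output is this sequence. Since $\varphi$ looks back only $q$ steps, every trajectory near the equilibrium and every small sequence $\hat y$ satisfy
$$(x(k),u(k))=F(\hat y_{[0,R]}(k))\ \text{ for } k\ge k_0\quad\Longrightarrow\quad y(k)=\hat y(k)\ \text{ for }k\ge k_0+q.\tag{4}$$
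The corresponding statements hold for the Jacobian linearization at the origin. This linearization is reachable: a sequence $y$ that vanishes for $k<0$ yields the state zero in the distant past, and it yields any desired $x(0)$ because $F_x$ is a submersion.

## 4 Exact linearization

We consider linear behaviours
$$P(\delta)y=v,\tag{5}$$
where $P(s)$ is a real $m\times m$ polynomial matrix with $\det P\not\equiv0$. The roots of $\det P$ are the *poles*, and $\nu=\deg\det P$ is the *order*. Diagonal matrices describe decoupled behaviours, and $P=\operatorname{diag}(s^{a^j})$ gives the shift chains $y_{[A]}=v$.

**Definition 4.1.** A feedback with *memory* $\mu$ consists of maps
$$z^+=\gamma(x,z,\mathbf v),\qquad u=\beta(x,z,\mathbf v),\qquad z(0)=\iota\big(\zeta(-l),\ldots,\zeta(-1),x(0),\mathbf v(0)\big)\tag{6}$$
with $\dim(z)=\mu$ which vanish at the origin. It *realizes $P$ with transient $\tau$* if, for every $k\ge\tau$, the closed loop satisfies (5) at time $k$ identically in the past values, $x(0)$ and $v(0),v(1),\ldots$ near the origin.

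Stored past values count as components of $z$. The initialization $\iota$ may use any finite part of the past. A pole at zero acts like an additional transient, since $\delta P(\delta)y=0$ for $k\ge\tau$ means $P(\delta)y=0$ for $k\ge\tau+1$. This is why the condition $\det P(0)\ne0$ appears when memory is compared with $\tau$.

**Example 4.2.** Let $x^+=u$ with $n=m=2$ and $\zeta=x$, and let $q\ge1$. The output
$$y^1=x^1+\sin\zeta^2_{[-q]},\qquad y^2=\zeta^2_{[-q]}$$
is flat, with $x^1=y^1-\sin y^2$ and $x^2=y^2_{[q]}$. The procedure of Kolar et al. (2024) gives $\kappa=(1,q+1)$, so $\#\kappa-n=q$. For $\lambda_2\neq0$, consider instead the memoryless feedback
$$u^1=\lambda_1(x^1+\sin\hat y)+v^1-\sin(\lambda_2\hat y+v^2),\qquad u^2=\lambda_2x^2+v^2_{[q]},$$
where
$$\hat y=\lambda_2^{-q}\Big(x^2-\sum_{i=0}^{q-1}\lambda_2^{q-1-i}v^2_{[i]}\Big).$$
Iterating the equation for $x^2$ shows that $\hat y(k)=x^2(k-q)=y^2(k)$ for $k\ge q$. Hence $y^j_{[1]}-\lambda_jy^j=v^j$ for $k\ge q$ and $j=1,2$. The controller recovers the past value by running the desired dynamics backwards.

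To treat the general case, we define for $\tau\ge0$
$$h_\tau=\operatorname{rank}\big(\partial_w\varphi_{[\tau,q-1]}\big)\quad\text{at the origin},\tag{7}$$
and call $\tau$ *regular* if this rank is constant near the origin. For $\tau\ge q$ we have $h_\tau=0$. We also need the following subspaces of $\mathcal M$:
$$\begin{aligned}
\mathcal B&=\operatorname{span}\{\mathrm dx,\mathrm d\zeta_{[-1]},\mathrm d\zeta_{[-2]},\ldots\},&\mathcal U&=\operatorname{span}\{\mathrm du,\mathrm du_{[1]},\ldots\},\\
\mathcal Y_\tau&=\operatorname{span}\{\mathrm dy_{[\tau]},\mathrm dy_{[\tau+1]},\ldots\},&\mathcal L_\tau&=\operatorname{span}\{\mathrm dx\}+\mathcal U+\mathcal Y_\tau,
\end{aligned}$$
and $\mathcal W_\tau=\mathcal B\cap\mathcal L_\tau$. They satisfy $\delta^{-1}\mathcal B\subset\mathcal B$, $\delta\mathcal L_\tau\subset\mathcal L_\tau$ and, by (3), $\mathcal L_\tau\subset\mathcal L_0=\mathcal Y_0$. We identify $\mathcal Y_0$ with $\mathbb R[s]^{1\times m}$ through the basis $\mathrm dy$, so that $\delta$ becomes multiplication by $s$.

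**Lemma 4.3.**

i) *$\mathcal L_\tau=\mathcal W_\tau\oplus\mathcal U$, $\dim\mathcal W_\tau=n+h_\tau$, and*
$$\mathcal W_\tau=\operatorname{span}\{\mathrm dx,\ \partial_w\varphi_{[\tau,q-1]}\,\mathrm dw\}\subset\operatorname{span}\{\mathrm dy_{[0,R-1]}\}.$$

ii) *The values $\tau=0$ and $\tau\ge q$ are regular. Moreover, $h_0=0$ if and only if $\varphi$ is locally independent of $w$.*

iii) *Let $\lambda\in\mathbb R$, with $\lambda\ne0$ if $\tau>0$. If $\omega\in\mathcal Y_0$ and $(\delta-\lambda)\omega\in\mathcal W_\tau$, then $\omega\in\mathcal W_\tau$.*

*Proof.* i) Since $\mathcal M=\mathcal B\oplus\mathcal U$ and $\mathcal U\subset\mathcal L_\tau$, the space $\mathcal W_\tau$ is the projection of $\mathcal L_\tau$ to $\mathcal B$. The functions $\varphi_{[\alpha]}$ with $\alpha\ge q$ contain no past values. This gives the direct sum, the generators and the dimension. The inclusion holds because $\mathcal L_\tau\subset\mathcal Y_0$, while by (3) elements of $\mathcal B$ involve only $\mathrm dy^j_{[\alpha]}$ with $\alpha<r^j$.

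ii) The case $\tau\ge q$ is trivial. For $\tau=0$, choose $l\ge q$ so large that $x$ and all shifts of $u$ occurring in $\varphi_{[0,q-1]}$ are functions of $\varphi_{[0,l]}$. As in i), at every point near the origin
$$\operatorname{span}\{\mathrm dw,\mathrm dx\}\cap\operatorname{span}\{\mathrm d\varphi_{[0,l]}\}=\operatorname{span}\{\mathrm dx,\ \partial_w\varphi_{[0,q-1]}\,\mathrm dw\}.$$
The left side is an intersection of codistributions of constant rank, so its dimension is upper semicontinuous. The dimension of the right side is lower semicontinuous. Thus it is constant near the origin. In particular, $h_0=0$ forces $\partial_w\varphi=0$ locally. The converse is clear.

iii) Put $\omega'=(\delta-\lambda)\omega$. For every $l\geq 0$,
$$\omega=\lambda^l\delta^{-l}\omega+\sum_{i=1}^l\lambda^{i-1}\delta^{-i}\omega'.$$
For large $l$ all terms on the right lie in $\mathcal B$, so $\omega\in\mathcal B$. This settles the case $\tau=0$. If $\lambda\ne0$, we also have
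$$\omega=\lambda^{-\tau}\delta^\tau\omega-\sum_{i=1}^{\tau}\lambda^{-i}\delta^{i-1}\omega'\in\mathcal L_\tau.\qquad\square$$

### 4.1 Construction of the feedback for a prescribed behaviour

Fix $P$, define $v$ by (5), and put $\mathcal V_P=\operatorname{span}\{\mathrm dv,\mathrm dv_{[1]},\ldots\}$. This is the row module of $P$, which has codimension $\nu$ in $\mathcal Y_0$. Choose $\nu$ linear combinations $\xi$ of $y,y_{[1]},\ldots$ such that $\mathrm d\xi,\mathrm dv,\mathrm dv_{[1]},\ldots$ is a basis of $\mathcal Y_0$. For a diagonal $P$ with degrees $A$ we take $\xi=y_{[0,A-1]}$. There are constant matrices with
$$\xi^+=S\xi+E\mathbf v,\qquad y=C\xi+D\mathbf v.\tag{8}$$
Here $S$ represents $\delta$ on $\mathcal Y_0/\mathcal V_P$, so its characteristic polynomial is $\det P$ up to a constant factor. The solutions of (5) for $k\ge k_0$ correspond bijectively to the values $\xi(k_0)$.

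Let $\hat y_\alpha(\xi,\mathbf v)$ be the output of the linear model (8) after $\alpha$ steps. Substitution into (3) and its shifts gives functions $\hat x(\xi,\mathbf v)$ for the state and $\hat u_\alpha(\xi,\mathbf v)$ for the input after $\alpha$ steps. We define
$$\Gamma_P=\partial_\xi\hat x,\qquad O_P=\partial_\xi(\hat x,\hat u_0,\ldots,\hat u_\nu),\qquad\mu(P)=\operatorname{rank}O_P-\operatorname{rank}\Gamma_P,\tag{9}$$
where ranks refer to the origin unless stated otherwise.

**Theorem 4.4.** *Let (2) be a flat output around an equilibrium, and let $\det P\not\equiv0$.*

i) *Every feedback that realizes $P$ with a finite transient has memory at least $\mu(P)$.*

ii) *If $O_P$ has locally constant rank, then $P$ is realized with memory $\mu(P)$ and transient $q+n-\operatorname{rank}\Gamma_P$.*

iii) *If, in addition, $\tau$ is regular and $\mathcal W_\tau\cap\mathcal V_P=0$, then $\operatorname{rank}\Gamma_P=n$, and $P$ is realized with memory $\mu(P)$ and transient $\tau$.*

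*Without the assumption on $O_P$, assertions ii) and iii) hold with memory $\nu-\operatorname{rank}\Gamma_P$ in place of $\mu(P)$. If $\det P(0)\ne0$, then $O_P$ has constant rank $\nu$ near the origin.*

*Proof.* At the origin, $\partial_\xi\hat u_\alpha=(\partial_\xi\hat u_0)S^\alpha$. By the Cayley–Hamilton theorem, the rows with $\alpha\ge\nu$ are combinations of those with $\alpha<\nu$. If $O_P\xi=0$, the linearized trajectory generated by the sequence $CS^k\xi$ therefore has $x(0)=0$ and $u(k)=0$ for all $k\ge0$. By (4), this sequence vanishes for $k\ge q$, so $S^q\xi=0$. For $\det P(0)\neq0$ it follows that $\xi=0$. This proves the last assertion.

To prove i), suppose that a feedback realizes $P$ with transient $\tau$, and linearize all maps at the origin. For $\xi_0\in\mathbb R^\nu$ and an integer $T\ge\tau$, define
$$y^*(k)=0\quad(k<T),\qquad y^*(k)=CS^{k-T}\xi_0\quad(k\ge T).$$
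Apply $v=P(\delta)y^*$ to the closed loop, with zero past and $x(0)=0$. All maps involve finitely many shifts. For large $T$, independently of $\xi_0$, both $y^*$ and the closed-loop output $y$ therefore vanish long enough to have $\xi(\tau)=0$. Both solve (5) for $k\ge\tau$, so they coincide there. Consequently,
$$(x(T),u(T),\ldots,u(T+\nu))=O_P\xi_0.$$
Since $v(k)=0$ for $k\ge T$, the left side is a linear function of $x(T)=\Gamma_P\xi_0$ and $z(T)$, and $z(T)$ is linear in $\xi_0$. Hence $\operatorname{rank}O_P\le\operatorname{rank}\Gamma_P+\dim(z)$.

For ii), we first reduce the model. If $O_P$ has constant rank, let $\eta(\xi,\mathbf v)$ consist of $\operatorname{rank}O_P$ components of $\hat x,\hat u_0,\ldots,\hat u_{\nu-1}$ with independent $\xi$-derivatives. By Lemma A.1, $\hat x,\hat u_0,\ldots,\hat u_\nu$ are functions of $(\eta,\mathbf v)$. So is the shift of $\eta$ along (8), since it consists of components of $f(\hat x,\hat u_0),\hat u_1,\ldots,\hat u_\nu$. For the version without the rank assumption, take $\eta=\xi$. In both cases
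$$\hat x=X(\eta,\mathbf v),\qquad\hat u_0=U(\eta,\mathbf v),\qquad\eta^+=G(\eta,\mathbf v).$$
As $(\xi,\mathbf v)\mapsto(\eta,\mathbf v)$ is a submersion, every small $\eta$ stems from a small $\xi$, and
$$X(G(\eta,\mathbf v),\mathbf v^+)=f(X(\eta,\mathbf v),U(\eta,\mathbf v))\tag{10}$$
holds identically.

Let $\rho=\operatorname{rank}\Gamma_P=\operatorname{rank}(\partial_\eta X)$. After reordering, split $x=(x_1,x_2)$ such that $\dim(x_1)=\operatorname{rank}(\partial_\eta X_1)=\rho$. Choose a constant matrix $Z$ with $\dim(\eta)-\rho$ rows which completes $\partial_\eta X_1$ to an invertible matrix. Solve
$$x_1=X_1(\eta,\mathbf v),\qquad z=Z\eta$$
for $\eta=\Psi(x_1,z,\mathbf v)$, and put $\theta=x_2-X_2(\Psi,\mathbf v)$. For each small $\mathbf v$, the pair $(\Psi,\theta)$ is a coordinate system on the $(x,z)$-space. Consider
$$(u,z^+)=\big(U(\Psi,\mathbf v),\,ZG(\Psi,\mathbf v)\big)+\varepsilon\tag{11}$$
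with a correction $\varepsilon$ still to be chosen. This feedback has the asserted memory. By (10), $\theta=0$ and $\varepsilon=0$ imply $\theta^+=0$ and $\Psi^+=G(\Psi,\mathbf v)$. Once $\theta$ and $\varepsilon$ vanish permanently, the trajectory is thus generated by a solution of (8), and by (4) it satisfies (5) after $q$ further steps. If $\rho=n$, then $\theta$ is empty and we set $\varepsilon=0$.

Otherwise we drive $\theta$ to zero in $c=n-\rho$ steps. Because $\theta^+$ vanishes whenever $\theta$ and $\varepsilon$ do, its linearization has the form $A_\theta\theta+B_\theta\varepsilon$. The linearized system with state $(x,z)$ and input $(u,z^+)$ is reachable, and for $\mathbf v=0$ the relation (11) is a regular static feedback. Hence the quotient system $(A_\theta,B_\theta)$ is reachable. By the lemma of Heymann (1968), there are a matrix $K$ and a vector $b$ such that $(A_\theta+B_\theta K,B_\theta b)$ is reachable. Put $\varepsilon=K\theta+b\sigma$ with a scalar $\sigma$.

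The Jacobian matrix of $\theta(k+c)$ with respect to $\sigma(k),\ldots,\sigma(k+c-1)$ is now invertible. Thus $\theta(k+c)=0$ has a unique small solution $(\sigma_0,\ldots,\sigma_{c-1})$, which is a smooth function of $x(k)$, $z(k)$ and $\mathbf v(k)$. We use the feedback $\sigma=\sigma_0$. At the next time step, $(\sigma_1,\ldots,\sigma_{c-1},0)$ solves the corresponding equation, so by uniqueness it is the solution selected there. It follows that $\theta(k)=0$ and $\varepsilon(k)=0$ for $k\ge c$. With $z(0)=0$, this proves ii).

For iii), note that the $\xi$-derivative at the origin of a function of $y,y_{[1]},\ldots$ represents its differential modulo $\mathcal V_P$. Hence $\mathcal W_\tau\cap\mathcal V_P=0$ implies $\rho=n$. We use (11) with $\varepsilon=0$ and only have to choose $z(0)$. Write $\Phi=\varphi_{[\tau,q-1]}$, and select $h_\tau$ components $\Phi_*$ with independent $w$-derivatives. By regularity and Lemma A.1,
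$$\Phi=\Theta(\Phi_*,x,\mathbf u).\tag{12}$$
Let $\hat y_*$ be the corresponding components of the model output, and $\hat{\mathbf u}=(\hat u_0,\hat u_1,\ldots)$. Consider the equations
$$\hat x(\xi,\mathbf v)=x,\qquad\hat y_*(\xi,\mathbf v)-\Phi_*(w,x,\hat{\mathbf u}(\xi,\mathbf v))=0.\tag{13}$$
The rows of their Jacobian matrix with respect to $\xi$ represent, modulo $\mathcal V_P$, the forms
$$\mathrm dx,\qquad\mathrm dy_*-\partial_{\mathbf u}\Phi_*\,\mathrm d\mathbf u=\partial_w\Phi_*\,\mathrm dw+\partial_x\Phi_*\,\mathrm dx.\tag{14}$$
These are a basis of $\mathcal W_\tau$, so the matrix has full row rank. Hence (13) has a smooth solution $\xi_0(w,x,\mathbf v)$ vanishing at the origin. We set $z(0)=Z\eta(\xi_0,\mathbf v)$, with all arguments taken at time zero.

For $k\ge0$ the closed-loop trajectory is then generated by the model output $\hat y$ starting from $\xi_0$. By (4), $y(k)=\hat y(k)$ for $k\ge q$. To cover $\tau\le k<q$, extend $\hat y$ by zero to negative times. The trajectory generated by the extended sequence has the same $x(0)$ and the same inputs for $k\ge0$, some past $\hat w$, and the flat output $\hat y$. Therefore (12) and (13) give, at time zero,
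$$\hat y_{[\tau,q-1]}=\Phi(\hat w,x,\mathbf u)=\Theta(\hat y_*,x,\mathbf u)=\Phi(w,x,\mathbf u)=y_{[\tau,q-1]}.$$
Thus $y(k)=\hat y(k)$ for all $k\ge\tau$, and (5) follows. $\square$

**Remark 1.** For shift chains $y_{[A]}=v$, the condition $\mathcal W_0\cap\mathcal V_P=0$ says that the differentials of the past values, of $x$ and of $y_{[A]},y_{[A+1]},\ldots$ are independent. This is the feasibility requirement of Kolar et al. (2024), whose dynamic feedback has dimension $\#A-n$. If $O_P$ has constant rank, the exact minimum is $\operatorname{rank}O_P-n$. In Example 4.2 with $A=\kappa$, the rank is $q+1$. The minimum is therefore $q-1$, whereas $\#\kappa-n=q$.

### 4.2 Minimal memory for a prescribed transient

We now fix $\tau$ and look for behaviours $P$ such that $\mathcal V_P$ is a complement of $\mathcal W_\tau$. This leads to the main result.

**Theorem 4.5.** *Let (2) be a flat output of (1) around an equilibrium, let $\tau\ge0$, and put $d=n+h_\tau$.*

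i) *Every feedback that realizes some $P$ with $\det P(0)\ne0$ and transient $\tau$ has memory at least $h_\tau$. Every $P$ that can be realized with transient $0$, whatever its poles, has order at least $n+h_0$.*

ii) *Let $\tau$ be regular, and let $\lambda_1,\ldots,\lambda_d$ be real numbers, nonzero if $\tau>0$. Then there are monic polynomials $p_j$ of degrees $\kappa^j$ with*
$$p_1\cdots p_m=\prod_{i=1}^d(s-\lambda_i),\qquad\kappa\le R,\qquad\#\kappa=n+h_\tau,$$
*such that $P=\operatorname{diag}(p_1,\ldots,p_m)$ is realized with memory $h_\tau$ and transient $\tau$. Of the new input, the maps $\beta$ and $\gamma$ involve only $v_{[0,R-\kappa]}$.*

iii) *Let $\tau$ be regular, and let $\chi$ be a monic real polynomial of degree $d$ with $\chi(0)\ne0$. Then some $P$ with $\det P=\chi$, not necessarily diagonal, is realized with memory $h_\tau$ and transient $\tau$.*

*In ii) and iii), a local state transformation depending on $\mathbf v$ turns the entire closed loop into the linear system $\xi^+=S\xi+E\mathbf v$.*

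*Proof.* i) Linearize the closed loop. Consider a variation $\tilde w$ of $w$ in the kernel of $\partial_w\iota$, with all other data fixed. It changes neither $z(0)$ nor, consequently, $x(k)$ or $u(k)$ for $k\ge0$. The variation of the flat output is therefore $\tilde y(k)=\partial_w\varphi_{[k]}\tilde w$, and it vanishes for $k\ge q$. It also satisfies $P(\delta)\tilde y=0$ for $k\ge\tau$. Since $P(0)$ is invertible, backward recursion gives $\tilde y(k)=0$ for all $k\ge\tau$. Hence
$$\ker(\partial_w\iota)\subset\ker(\partial_w\varphi_{[\tau,q-1]}),$$
and $\dim(z)\ge\operatorname{rank}(\partial_w\iota)\ge h_\tau$.

Now let $P$ be realized with transient $0$. Evaluated along the closed loop, a nonzero element of $\mathcal W_0\cap\mathcal V_P$ would be a nontrivial linear relation between the differentials of the past values, $x(0)$ and $v(0),v(1),\ldots$. These data are independent. Hence $\mathcal W_0$ embeds into $\mathcal Y_0/\mathcal V_P$, and $\nu\ge n+h_0$.

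ii) We start with $P=I$ and assign the poles one at a time. We claim that after $i$ steps we can have $\deg p_j\le r^j$ for all $j$, and
$$\dim\mathcal K=d-i\qquad\text{for }\mathcal K=\mathcal W_\tau\cap\mathcal V_P.$$
This is true for $i=0$. Suppose that it holds for some $i<d$, and put $\lambda=\lambda_{i+1}$. Every $\omega\in\mathcal K$ has a unique representation
$$\omega=\sum_{j=1}^mc_j(\delta)p_j(\delta)\,\mathrm dy^j$$
with polynomials $c_j$. Take a nonzero $\omega\in\mathcal K$ of least degree in $\mathbb R[s]^{1\times m}$. If all $c_j(\lambda)$ were zero, then $\omega=(\delta-\lambda)\bar\omega$ with $\bar\omega\in\mathcal V_P$. Lemma 4.3 iii) would give $\bar\omega\in\mathcal K$, contradicting the choice of $\omega$.

Hence, for some $j$, the linear functional $\omega\mapsto c_j(\lambda)$ is nonzero on $\mathcal K$. Replacing $p_j$ by $(s-\lambda)p_j$ replaces $\mathcal K$ by the kernel of this functional, so the dimension drops by exactly one. By Lemma 4.3 i), a nonzero product $c_jp_j$ has degree at most $r^j-1$. The new $p_j$ therefore has degree at most $r^j$. This proves the claim.

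After $d$ steps we have $\nu=d$ and $\mathcal W_\tau\cap\mathcal V_P=0$. Theorem 4.4 iii), in the version with $\eta=\xi$, gives a feedback with memory $d-n=h_\tau$. The model expresses $y_{[0,R]}$ through $\xi=y_{[0,\kappa-1]}$ and $v_{[0,R-\kappa]}$, so no other shifts of $v$ occur in (11).

iii) Let the column $\omega$ consist of a basis of $\mathcal W_\tau$. From $\delta\mathcal B\subset\mathcal B+\operatorname{span}\{\mathrm du\}$ and $\delta\mathcal L_\tau\subset\mathcal L_\tau$ we get
$$\delta\omega=A_\omega\omega+B_\omega\,\mathrm du.$$
The pair $(A_\omega,B_\omega)$ is reachable. Otherwise there would be a complex row $c\ne0$ and a number $\lambda$ with $(\delta-\lambda)c\omega=0$, which is impossible in $\mathbb C[s]^{1\times m}$. By pole placement, choose $K$ such that $S_K=A_\omega+B_\omega K$ has the characteristic polynomial $\chi$.

Let $\mathcal V'$ be spanned by the components of $\delta^\alpha(\mathrm du-K\omega)$, $\alpha\ge0$. These equal $\mathrm du_{[\alpha]}$ modulo $\mathcal W_\tau$ and lower shifts of $\mathrm du$, so $\mathcal L_\tau=\mathcal W_\tau\oplus\mathcal V'$. Define $\pi:\mathcal L_\tau\to\mathbb R^{1\times d}$ by $\pi(c\omega)=c$ and $\pi(\mathcal V')=0$. Then $\pi(\delta\omega')=\pi(\omega')S_K$ for all $\omega'\in\mathcal L_\tau$. Since $S_K$ is invertible, the formula
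$$\pi(\omega')=\pi(\delta^\tau\omega')S_K^{-\tau}$$
extends $\pi$ to $\mathcal Y_0$ and preserves this relation.

The kernel of the extension is a submodule of $\mathbb R[s]^{1\times m}$ complementary to $\mathcal W_\tau$. Having finite codimension, it is the row module $\mathcal V_P$ of a nonsingular matrix $P$. On the quotient, $\delta$ has the characteristic polynomial $\chi$, so $\det P=\chi$ after scaling a row. Theorem 4.4 iii) applies as before.

In both cases, the transformation $(x,z)=(\hat x(\xi,\mathbf v),Z\xi)$ proves the final assertion. $\square$

For $\tau=0$ and $\lambda_i=0$, Theorem 4.5 and Lemma 4.3 ii) give the three properties of $\kappa$ in Theorem 4.5 of Kolar et al. (2024). They hold here for arbitrary flat outputs and without rank assumptions at the equilibrium. The other end of the scale reads as follows.

**Corollary 4.6.** *Let (2) be any flat output around an equilibrium. Any $n$ nonzero real poles can be distributed among polynomials $p_1,\ldots,p_m$, with degrees $\kappa\le R$ and $\#\kappa=n$, such that a local feedback*
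$$u=\beta(x,v_{[0,R-\kappa]})$$
*yields $p_j(\delta)y^j=v^j$ for all $k\ge q$. If coupling is permitted, any $n$ nonzero poles closed under complex conjugation can be assigned by a feedback $u=\beta(x,\mathbf v)$ with the same transient.*

**Remark 2.** The corollary does not imply forward-flatness, because recovering $v$ from the system variables may still require past values. Between the two ends, the numbers $h_\tau$ have a simple form. The shift is nilpotent on $\mathcal Y_0/\mathcal L_q$, and the image of its $\tau$-th power is $\mathcal L_\tau/\mathcal L_q$. If $\ell_1,\ell_2,\ldots$ are the sizes of its Jordan blocks, then
$$h_\tau=\sum_j\max(\ell_j-\tau,0).$$
In Example 4.2 every $\tau$ is regular, and $h_\tau=\max(q-\tau,0)$.

### 4.3 Decoupled behaviours with prescribed orders

In Theorem 4.5 the orders $\kappa^j$ may depend on the poles. Alternatively, one can prescribe the orders. For $J\subset\{1,\ldots,m\}$, let $\rho(J)$ be the rank at the origin of the Jacobian matrix of $F_x$ with respect to all $y^j_{[\alpha]}$ with $j\in J$, where $\rho(\emptyset)=0$.

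**Theorem 4.7.** *Let (2) be a flat output around an equilibrium, and let $A\ge0$. Among all $P=\operatorname{diag}(p_j)$ with $p_j$ monic, $\deg p_j=a^j$ and $p_j(0)\ne0$, the least memory of a realization with finite transient is*
$$\max_{J\subset\{1,\ldots,m\}}\Big(\sum_{j\in J}a^j-\rho(J)\Big).\tag{15}$$
*It is attained for all coefficients outside a proper algebraic subset.*

*Proof.* By Theorem 4.4, the least memory for a given $P$ is $\#A-\operatorname{rank}\Gamma_P$. Let $N_j(s)=\sum_\alpha(\partial_{y^j_{[\alpha]}}F_x)s^\alpha$, and let $\mathcal N_j\subset\mathbb R^n$ be the span of its coefficients. The $a^j$ columns of $\Gamma_P$ belonging to $y^j$ lie in $\mathcal N_j$. Therefore
$$\operatorname{rank}\Gamma_P\le\min_J\Big(\rho(J)+\sum_{j\notin J}a^j\Big).\tag{16}$$

For the converse we use the theorem of Rado (1942) in its defect form (Perfect, 1969). Given nonempty finite sets of vectors $V_1,\ldots,V_l$, it states that the largest rank obtainable by selecting one vector from each set is
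$$\min_{I\subset\{1,\ldots,l\}}\Big(\operatorname{rank}\bigcup_{i\in I}V_i+l-|I|\Big).$$
Choose pairwise disjoint sets $\Lambda_{j,i}$ of $r^j+1$ nonzero real numbers, for $1\le j\le m$ and $1\le i\le a^j$. By interpolation, each set $N_j(\Lambda_{j,i})$ spans $\mathcal N_j$. Rado's theorem thus yields $\lambda_{j,i}\in\Lambda_{j,i}$ such that the rank of the vectors $N_j(\lambda_{j,i})$ equals the right side of (16).

Put $p_j=\prod_i(s-\lambda_{j,i})$. The sequence $y^j(k)=\lambda_{j,i}^k$, with all other components zero, solves $P(\delta)y=0$. Hence $N_j(\lambda_{j,i})$ lies in the image of $\Gamma_P$, and equality holds in (16). Since the entries of $\Gamma_P$ are polynomials in the coefficients of the $p_j$, equality holds outside a proper algebraic subset. $\square$

For $x^+=u$ and $y=x$ with $n=m=2$, formula (15) shows that a memoryless decoupled behaviour with two nonzero poles must have the orders $(1,1)$. The restriction to real poles in Theorem 4.5 ii) can therefore not be dropped.

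## 5 Tracking control design

Near the equilibrium, a tracking controller is obtained by substituting $v=P(\delta)y^d$, where $y^d$ is the reference. The error $e=y-y^d$ then satisfies $P(\delta)e=0$ for $k\ge\tau$. Suppose that the poles in Theorem 4.5 lie in the open unit disc, and that the reference and the initial data are small. Then the equivalence with (8) keeps the closed loop in the domain of the feedback for all time. In particular, Corollary 4.6 gives decoupled error dynamics of order $n$ by a control law that depends only on $x$ and $y^d_{[0,R]}$.

Far from an equilibrium, $\Gamma_P$ may lose rank although the flat parameterization remains regular. To deal with this, let $\Omega\subset\mathbb R^{\#R+m}$ be a *domain of flatness*. By this we mean an open set on which $F$ is smooth and $F_x$ is a submersion, with the following property. Every sequence $(y(k))_{k\in\mathbb Z}$ with all windows $y_{[0,R]}(k)$ in $\Omega$ is mapped by $F$ to a trajectory with flat output $y$. Near this trajectory, at each time, $(f,g)$ is regular, $\varphi$ is smooth and (3) holds identically.

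**Theorem 5.1.** *Let the windows of $y^d$ lie in a domain of flatness $\Omega$ for all $k\in\mathbb Z$, and in a compact subset of $\Omega$ for $k\ge0$. Let $(x^d,u^d)$ be the corresponding trajectory.*

i) *Suppose that $\partial_w\varphi_{[\tau,q-1]}$ has constant rank $h$ near the reference at time $0$, as is always the case for $\tau=0$ and $\tau\ge q$. Put $d=n+h$. For almost all $(C,S)\in\mathbb R^{m\times d}\times\mathbb R^{d\times d}$ with $S$ stable, there is a control law $u=\beta_k(x,z)$, $z^+=\gamma_k(x,z)$ with memory $h$ and a smooth initialization with the following property. For all $(w,x(0))$ near their reference values, the closed loop is defined for all $k\ge0$, and*
$$e(k)=CS^k\xi_0,\qquad k\ge\tau,$$
*where $\xi_0$ depends smoothly on $(w,x(0))$. The errors $x-x^d$ and $u-u^d$ decay exponentially.*

ii) *For every invertible stable $S\in\mathbb R^{n\times n}$, there are matrices $C(k)$ from a finite set and a memoryless law $u=\beta_k(x)$ such that, for $x(0)$ near $x^d(0)$ and some $\xi_0$ depending on $x(0)$,*
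$$e(k)=C(k)S^k\xi_0,\qquad k\ge q.$$
*The maps $\beta_k$ are defined on balls of a fixed radius around $x^d(k)$ and have uniformly bounded first derivatives. The reference is locally uniformly exponentially stable.*

*Proof.* Let $r=\max_jr^j$, and let $N_\alpha(k)=\partial_{y_{[\alpha]}}F_x$ at the reference window at time $k$.

i) The statement on $\tau=0$ follows as in Lemma 4.3 ii), whose proof does not use the equilibrium. Substitute $y_{[\alpha]}=y^d(k+\alpha)+CS^\alpha\xi$ into (3), and call the results $X_k(\xi)$ and $U_k(\xi)$. By compactness, these maps are defined on a ball independent of $k$ and have uniformly bounded first and second derivatives. On a possibly smaller fixed ball,
$$f(X_k(\xi),U_k(\xi))=X_{k+1}(S\xi).\tag{17}$$
For $Z\in\mathbb R^{h\times d}$, put $H_k(\xi)=(X_k(\xi),Z\xi)$. Its Jacobian determinant at zero is the polynomial
$$\Delta_k(C,S,Z)=\det\begin{bmatrix}\sum_{\alpha<r}N_\alpha(k)CS^\alpha\\ Z\end{bmatrix}.$$

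We need the following observation. Let $M(s)=\sum_\alpha M_\alpha s^\alpha$ have $m$ columns and $p\le d$ rows that are independent over $\mathbb R$. Then the vectors $M(\lambda)c$ with $\lambda\in\mathbb R$ and $c\in\mathbb R^m$ span $\mathbb R^p$. For $S=\operatorname{diag}(\lambda_i)$, the columns of $\sum_\alpha M_\alpha CS^\alpha$ are $M(\lambda_i)c_i$, where $c_i$ are the columns of $C$. Hence this matrix has rank $p$ for some, and therefore for almost all, pairs $(C,S)$.

Since $F_x$ is a submersion, the above determinant is thus a nonzero polynomial for every window in $\Omega$. By compactness, the largest coefficient of $\Delta_k$ in absolute value is bounded below uniformly in $k$. Let $l$ bound the degrees. By Lemma A.2 and Fubini's theorem, for almost all $(C,S)$ there are $Z$ and $c>0$ with
$$|\Delta_k|\ge c(1+k)^{-2l},\qquad k\ge0.$$
Cramer's rule gives $\|\partial_\xi H_k(0)^{-1}\|=O((1+k)^{2l})$. By the bound on the second derivatives, there is $c'>0$ such that
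$$\|\partial_\xi H_k(0)^{-1}\partial_\xi H_k(\xi)-I\|\le\tfrac12\qquad\text{for }|\xi|<c'(1+k)^{-2l}.$$
Hence $H_k$ is a diffeomorphism from this ball onto its image. On the image we define
$$\beta_k=U_k\circ H_k^{-1},\qquad\gamma_k=ZS\,H_k^{-1}.$$
Since $S^k$ decays exponentially, $S^k\xi_0$ lies in the $k$-th ball for all $k\geq 0$ if $\xi_0$ is small. By (17), the closed loop started at $H_0(\xi_0)$ is then $H_k(S^k\xi_0)$. This gives the exponential decay.

It remains to choose $\xi_0$. We solve (13) with the model output $\hat y(k)=y^d(k)+CS^k\xi$. The $d$ forms (14), now taken at the reference, are independent combinations of $\mathrm dy,\mathrm dy_{[1]},\ldots$. By the observation above, the Jacobian matrix of (13) is invertible for almost all $(C,S)$. We obtain $\xi_0(w,x(0))$ and set $z(0)=Z\xi_0$. The last paragraph of the proof of Theorem 4.4, with $\hat y$ extended by $y^d$ to negative times, shows that $y(k)=\hat y(k)$ for $k\ge\tau$.

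ii) Define $X_k$ and $U_k$ by substituting $y_{[\alpha]}=y^d(k+\alpha)+C(k+\alpha)S^\alpha\xi$ instead. For every bounded sequence $C(k)$, the identity (17) and the uniform bounds remain valid. Now
$$\det\partial_\xi X_k(0)=\det\sum_{\alpha<r}N_\alpha(k)C(k+\alpha)S^\alpha$$
is a polynomial of degree at most $n$ in $C(k),\ldots,C(k+r-1)$. It is nonzero for every window in $\Omega$, because $S$ is invertible and $[N_0,\ldots,N_{r-1}]$ has rank $n$. By compactness and Lemma A.3, the $C(k)$ can be chosen from a finite set such that these determinants are bounded away from zero.

The estimate from i) now holds on a fixed ball. The inverses $X_k^{-1}$ therefore exist on balls of a fixed radius around $x^d(k)$ and have uniformly bounded derivatives. With $\beta_k=U_k\circ X_k^{-1}$, they transform the closed loop into $\xi^+=S\xi$. This proves uniform exponential stability, and the formula for $e$ follows as in (4). $\square$

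**Remark 3.** In i) the error dynamics has constant coefficients, but the gains may grow polynomially in $k$. In ii) the gains are bounded and the poles are prescribed, but the output matrix varies with time. Decoupling is not asserted in either case, and Section 6.2 shows the obstruction.

## 6 Examples

We consider two discretizations of a wheeled mobile robot. Both flat parameterizations are singular at rest, so we work along moving references and verify the formulas directly.

### 6.1 Exactly discretized mobile robot

After an input transformation, the exact discretization used by Kolar et al. (2024) reads
$$x^{1,+}=x^1+u^1\cos u^2,\qquad x^{2,+}=x^2+u^1\sin u^2,\qquad x^{3,+}=2u^2-x^3.$$
As recalled there, it is not forward-flat. With $L(\vartheta)=x^1\sin\vartheta-x^2\cos\vartheta$, a flat output is
$$y^1=x^3_{[-1]},\qquad y^2=L(\vartheta),\qquad\vartheta=\tfrac12(y^1+y^1_{[1]}).$$
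The system equations give $x^3=y^1_{[1]}$, $u^2=\vartheta_{[1]}$ and
$$y^2_{[1]}=L(\vartheta_{[1]}),\qquad y^2_{[2]}=L(\vartheta_{[2]})+u^1\sin(\vartheta_{[2]}-\vartheta_{[1]}).\tag{18}$$
Here $q=1$, $h_0=1$ and $h_1=0$. The tracking law of Kolar et al. (2024) has error dynamics of order four and stores $x^3_{[-1]}$.

For $\tau=1$, take $p_1=s-\lambda$ with $\lambda\ne0$, and $p_2=s^2+c_1s+c_0$. Define
$$\hat y^1_\alpha=y^{1,d}_{[\alpha]}+\lambda^{\alpha-1}\big(x^3-y^{1,d}_{[1]}\big),\qquad\hat\vartheta_\alpha=\tfrac12(\hat y^1_\alpha+\hat y^1_{\alpha+1}).$$
Our construction yields the memoryless law
$$u^2=\hat\vartheta_1,\qquad u^1=\frac{y^{2,d}_{[2]}-L(\hat\vartheta_2)-c_1\big(L(\hat\vartheta_1)-y^{2,d}_{[1]}\big)-c_0\big(L(\hat\vartheta_0)-y^{2,d}\big)}{\sin(\hat\vartheta_2-\hat\vartheta_1)}.$$
Indeed, $x^3-y^{1,d}_{[1]}$ is multiplied by $\lambda$ in each step. Thus $\hat y^1_\alpha(k)=y^1(k+\alpha)$ whenever $k+\alpha\ge1$. As long as the denominator is nonzero, (18) gives the error dynamics of order three
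$$e^1_{[1]}-\lambda e^1=0,\qquad e^2_{[2]}+c_1e^2_{[1]}+c_0e^2=0,\qquad k\ge1.$$

### 6.2 Euler-discretized mobile robot

With the sampling time absorbed into the inputs, the Euler discretization is
$$x^{1,+}=x^1+u^1\cos x^3,\qquad x^{2,+}=x^2+u^1\sin x^3,\qquad x^{3,+}=x^3+u^2.$$
For $u^1>0$ and $|x^3|<\pi$, it has the flat output $y=(x^1,x^2)$, and $x^3$ is the polar angle of $y_{[1]}-y$. Hence
$$u^1\,\mathrm dx^3=-\sin x^3\,(\mathrm dy^1_{[1]}-\mathrm dy^1)+\cos x^3\,(\mathrm dy^2_{[1]}-\mathrm dy^2).$$
The bound (16) holds at every point. It shows that $\Gamma_P$ is singular for the orders $(1,2)$ if $\cos x^3=0$, for $(2,1)$ if $\sin x^3=0$, and for $(3,0)$ and $(0,3)$ everywhere.

A reference that takes both headings $0$ and $\pi/2$ therefore meets a singularity of every decoupled behaviour of order three. If it stays in a compact part of the domain of flatness, Theorem 5.1 nevertheless gives a memoryless law with linear error dynamics of order three. Since $q=0$, there is no transient.

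## 7 Conclusion

The excess $\#\kappa-n$ caused by backward-shifts in a flat output is the first term of a sequence $h_0\ge h_1\ge\ldots\ge h_q=0$. Around an equilibrium and for regular $\tau$, the number $h_\tau$ is the exact memory needed for a linear behaviour with nonzero poles from time $\tau$ on. In particular, a transient of $q$ steps always makes controller states and stored past values unnecessary. The construction extends to references in compact parts of the domain of flatness if coupled error dynamics are accepted. For non-regular values $0<\tau<q$, and for behaviours with a pole at zero whose matrix $O_P$ has non-constant rank, our lower bounds remain valid, but we have not determined the exact minimum.

## Appendix A. Supplements

The first lemma is a standard form of the constant rank theorem.

**Lemma A.1.** *Let $\partial_a\Phi(a,b)$ have constant rank $p$ near a point. Let $\Phi_*$ consist of $p$ components of $\Phi$ with $\operatorname{rank}(\partial_a\Phi_*)=p$ there. Then locally $\Phi=\Theta(\Phi_*,b)$ with a smooth map $\Theta$.*

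*Proof.* Complete $(\Phi_*,b)$ to local coordinates. By the rank assumption, $\mathrm d\Phi$ lies in the span of $\mathrm d\Phi_*$ and $\mathrm db$ at every nearby point. Thus $\Phi$ does not depend on the remaining coordinates. $\square$

In the next two lemmas, $\|\Delta\|$ is the largest absolute value of a coefficient of the polynomial $\Delta$, and $l\ge1$.

**Lemma A.2.** *Let $\Delta_0,\Delta_1,\ldots$ be polynomials on $\mathbb R^N$ of degree at most $l$, with $\inf_k\|\Delta_k\|>0$. Then $\inf_k(1+k)^{2l}|\Delta_k(t)|>0$ for almost all $t$.*

*Proof.* Let $Q\subset\mathbb R^N$ be a cube and $E\subset Q$ a set of positive measure $|E|$. The inequality of Brudnyi and Ganzburg (1973) gives
$$\sup_Q|\Delta|\le\big(4N|Q|/|E|\big)^l\sup_E|\Delta|$$
for every polynomial $\Delta$ of degree at most $l$. By equivalence of norms, $\sup_Q|\Delta_k|$ is bounded below uniformly in $k$. Hence the set of $t\in Q$ with $|\Delta_k(t)|\le(1+k)^{-2l}$ has measure $O((1+k)^{-2})$. By the Borel–Cantelli lemma, almost every $t\in Q$ belongs to only finitely many of these sets. The zero sets of the $\Delta_k$ have measure zero, and countably many cubes cover $\mathbb R^N$. $\square$

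**Lemma A.3.** *Let $\Delta_k(t_k,\ldots,t_{k+r-1})$, $k\ge0$, be polynomials of degree at most $l$ in variables $t_i\in\mathbb R^N$, with $\inf_k\|\Delta_k\|>0$. Then there are values $t_i$ in the grid $\{0,1,\ldots,rl\}^N$ such that $\inf_k|\Delta_k(t_k,\ldots,t_{k+r-1})|>0$.*

*Proof.* Let $p_1,\ldots,p_r$ be nonzero polynomials on $\mathbb R^N$ of degree at most $l$. Their product has degree at most $rl$, so it cannot vanish on the whole grid. By compactness of the unit sphere of polynomials, there is $c\in(0,1]$, depending only on $N$, $r$ and $l$, such that some grid point $t$ satisfies $|p_j(t)|\ge c\|p_j\|$ for all $j$.

Choose $t_0,t_1,\ldots$ successively. When $t_i$ is to be chosen, it is an argument of at most $r$ of the polynomials $\Delta_k$, into which the earlier values have already been substituted. Regard each of them as a polynomial in the later variables, with coefficients that are polynomials in $t_i$, and select a coefficient of largest norm. Apply the preceding paragraph to the selected coefficients. After substituting the resulting $t_i$, each affected polynomial has at least $c$ times its previous norm. Each $\Delta_k$ undergoes $r$ substitutions, so its final absolute value is at least $c^r\|\Delta_k\|$. $\square$
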